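# Strategic Thinking in Day-to-day Departure Time Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard day-to-day dynamics fail to converge to the departure time equilibrium of Vickrey's bottleneck model. We show that travelers who predict others can remove this instability. The main result covers route and departure time choice in networks where each route crosses one bottleneck. Finitely many traveler groups may have different linear earliness and lateness penalties, provided that earliness is cheaper than queuing and the users of a bottleneck share a desired exit time. Suppose that a share $p$ of each group best responds to a correct forecast of the coming day. Let $\kappa$ be the ratio of the largest to the smallest marginal cost of queuing. If $p>1-1/\kappa$ and the other travelers follow the myopic Network Tatonnement Process with a small step, queues and costs converge to equilibrium from every initial state. If the others merely have no regret, convergence holds outside a vanishing fraction of days. For homogeneous penalties we obtain a lower threshold, which for no-regret travelers cannot be improved without restricting the earliness penalty. A second result needs no correct forecasts. At one homogeneous bottleneck with fine time slots and $\kappa\le10$, one-step thinkers in a cognitive hierarchy make a regular equilibrium locally stable, provided that they suitably over-predict others and daily adjustments are small. This range includes the standard empirical parameters.

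**Keywords:** day-to-day dynamics; departure time choice; bottleneck model; cognitive hierarchy; global convergence

## 1 Introduction

In the bottleneck model of Vickrey (1969), commuters trade queuing against arriving early or late. At a Deterministic User Equilibrium (DUE), nobody gains by leaving at another time. Much of the analysis of peak-period congestion rests on this equilibrium, so it matters whether daily adjustment can reach it.

For travelers who react to past costs, the known answers are mostly negative. Iryo (2008, 2019) and Guo, Yang, and Huang (2018) found non-convergence or instability for the usual dynamics, including the Network Tatonnement Process (NTP) of Friesz et al. (1994). Lamotte and Geroliminis (2021) traced the difficulty to the non-monotonicity of morning commute costs. Bar-Gera, Boyles, and Ravner (2026) proved instability for a broad class of myopic dynamics even with heterogeneous penalties. Since observed peaks are fairly stable, they asked whether the fault lies with the dynamics or with the bottleneck model.

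These dynamics leave out prediction. Shen et al. (2024), following the one-step model of He and Peeta (2016), brought the Cognitive Hierarchy (CH) theory of Camerer, Ho, and Chong (2004) into day-to-day route choice. They analyzed local stability for symmetric monotone costs, and found that over-prediction harms stability and creates rest points other than the DUE. They proposed departure time choice as a subject for further work.

A few convergence results for untolled departure time choice exist, each for a single bottleneck. Jin (2020) obtains global stability when travelers first plan their arrival times. Jin (2021) obtains local stability when they move only to adjacent times within the equilibrium rush hour. Satsukawa, Wada, and Iryo (2024) reach an approximate equilibrium by fixing atomic users in order of departure, and Burger et al. (2017) give guarantees for short horizons. For networks with one bottleneck per route, Mounce (2006) proves convergence with departure times held fixed.

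This paper establishes two results.

- **Global convergence (Theorem 1).** Consider networks with one bottleneck per route, heterogeneous linear penalties, and a common desired exit time at each bottleneck. Once the share of travelers with correct forecasts exceeds an explicit threshold, slow myopic adjustment by the others leads to the DUE from every initial state. The threshold depends only on the penalties, which may be arbitrarily steep as long as earliness is cheaper than queuing. The proof rests on an inequality that substitutes for monotonicity (Lemma 2).
- **Local stability under bounded reasoning (Theorem 2).** Consider the unmodified CH-NTP dynamic at one homogeneous bottleneck with fine time slots. With suitable over-prediction and small steps, one step of thinking stabilizes a regular DUE when $\kappa\le10$, and two steps do so when $\kappa\le45$. Over-prediction is also necessary, in contrast with the route choice case.

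Several ideas come from earlier work. The dual formulation of the DUE follows Iryo and Yoshii (2007) and Akamatsu et al. (2021). Passing from a one-day inequality to no-regret play is in the spirit of Blum, Even-Dar, and Ligett (2010) and Roughgarden (2015). That anticipation can damp oscillation is known from Korpelevich (1976) and Shamma and Arslan (2005), and Zhang, Poupart, and Yu (2020) describe the eigenvalues that a long extrapolation step can stabilize. The contribution here is to prove the properties of bottleneck costs that make these mechanisms work.

Section 2 sets out the model. Section 3 treats global convergence, Section 4 treats the CH-NTP dynamic, and Section 5 concludes. Longer proofs are in the appendices.

## 2 Modeling Framework

### 2.1 Setups

There are finitely many groups $w$, each an origin–destination pair together with a preference type. Group $w$ has demand $d_w>0$ and a finite route set $R_w$. Total demand is $N$. A road used by two groups is listed as two routes.

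Route $r$ has a fixed cost $\tau_r$ and crosses one bottleneck $b$, of capacity $\mu_b$. We then write $r\in b$. In formulas involving $r$, the letters $w$ and $b$ denote its group and its bottleneck.

Let $x_r(t)\ge0$ be the rate at which users of $r$ reach their bottleneck at clock time $t$. Flows are square integrable with bounded support, and $\langle x,y\rangle=\sum_r\int x_ry_r\,dt$. The set $\Omega_\lambda$ consists of the flows with $\sum_{r\in R_w}\int x_r=\lambda d_w$ for all $w$. For $x\in\Omega_1$, the waiting time, exit time, and cost are

$$q_b(t)=\sup_{v\le t}\int_v^t\Big(\frac1{\mu_b}\sum_{r\in b}x_r-1\Big),\qquad a_b(t)=t+q_b(t),\qquad c_r(t)=\tau_r+q_b(t)+S_r(a_b(t)).$$

Each group's costs are measured in units of its own queuing time.

**Assumption 1.** The users of a bottleneck have a common desired exit time, taken as time 0 on its clock, and

$$S_r(a)=\max\{-\beta_e^ra,\ \beta_l^ra\},\qquad 0<\beta_e^r\le\beta_e<1,\quad 0<\beta_l^r\le\beta_l.$$

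Assumption 1 holds throughout. An extra unit of waiting costs between $\omega_e=1-\beta_e$ and $\omega_l=1+\beta_l$, and we put $\kappa=\omega_l/\omega_e$. Penalties are *homogeneous* if all routes through the same bottleneck have the same $S_r$. The estimates of Small (1982), as used by Arnott, de Palma, and Lindsey (1990), give $\beta_e\approx0.61$, $\beta_l\approx2.38$, and $\kappa\approx8.6$.

Define the minimum costs, the excess costs, and the gap by

$$m_w=\min_{r\in R_w,\ t\in\mathbb R}c_r(t),\qquad u_r(t)=c_r(t)-m_w,\qquad \operatorname{Gap}(x)=\langle u,x\rangle.$$

A DUE is a flow with zero gap.

### 2.2 Flow update rules

We recall the CH-NTP dynamic of Shen et al. (2024). Class $k=0,\dots,K-1$ has share $p^k>0$ and flow $x^k\in\Omega_{p^k}$. Given today's total flow $x$, its flow tomorrow is

$$x^k_+=(1-\alpha)x^k+\alpha\,\Pi_{p^k}\big[x^k-\gamma c(\pi^k)\big].\tag{1}$$

Here $\Pi_\lambda$ is the orthogonal projection onto the flows of $\Omega_\lambda$ supported in a fixed bounded time interval $\mathcal H$. The predicted flows are $\pi^0=x$ and, for $k\ge1$,

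$$\pi^k=(1-\hat\alpha)x+\hat\alpha\sum_{h<k}\Pi_{p^{h|k}}\big[p^{h|k}x-\hat\gamma c(\pi^h)\big],\qquad p^{h|k}=\frac{p^h}{p^0+\dots+p^{k-1}}.\tag{2}$$

The parameters satisfy $\alpha,\hat\alpha\in(0,1]$ and $\gamma,\hat\gamma>0$. Class 0 follows the myopic NTP.

### 2.3 Self-aware travelers

Travelers in (2) overlook others of their own level. We call a class *self-aware* if it predicts the other classes correctly and also allows for its own members. Each day it therefore uses only routes and times with $u_r(t)=0$.

This departs from CH theory and corresponds to the sophisticated agents of Haltiwanger and Waldman (1985). It idealizes the load-balancing navigation platforms discussed by Shen et al. (2024). Such a class seeks only its members' lowest costs on the day, and makes no attempt to steer the system.

## 3 Dynamics with a Self-aware Class

### 3.1 Equilibria

**Lemma 1.**

(i) A DUE exists. If $q^*$ denotes its queues, there is a constant $C_0$ such that
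$$\max_b\|q_b-q_b^*\|_\infty^2\le C_0\operatorname{Gap}(x)\quad\text{for all }x\in\Omega_1.$$
In particular, all DUE have the same queues and costs.

(ii) For every $p\in(0,1)$ and every flow in $\Omega_{1-p}$, a self-aware response in $\Omega_p$ exists.

*Proof.* See Appendix A. ∎

### 3.2 Global convergence

Put $\nu=\omega_l$ if penalties are homogeneous, and $\nu=\kappa$ otherwise.

**Lemma 2.** There is a fixed flow $y^*\in\Omega_1$, supported on the equilibrium queuing periods, such that for every $x\in\Omega_1$,

$$\langle u(x),y^*\rangle\le\nu\operatorname{Gap}(x).\tag{3}$$

*Proof.* See Appendix B. ∎

**Remark 1.** Monotone costs satisfy (3) with $\nu=1$ and $y^*$ an equilibrium. The lemma says that bottleneck costs lose only a constant factor, however far $x$ is from equilibrium. For homogeneous penalties, the flow $y^*$ that we use is the queue-free pattern of equilibrium exits.

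Now divide every group into a strategic class of share $p\in(0,1)$ and an adaptive class of share $1-p$. On day $i$ their flows are $x^{\mathrm{st},i}$ and $x^{\mathrm{ad},i}$, with total $x^{(i)}$. Over $M$ days, let

$$\operatorname{Err}_M=\sum_{i=1}^M\langle u(x^{(i)}),x^{\mathrm{st},i}\rangle,\qquad \operatorname{Reg}_M=\sup_{y\in\Omega_{1-p}}\sum_{i=1}^M\langle c(x^{(i)}),x^{\mathrm{ad},i}-y\rangle.$$

A self-aware class has $\operatorname{Err}_M=0$. The adaptive class has *no regret* if $\operatorname{Reg}_M\le o(M)$, meaning that in the long run it does as well as the best fixed routes and times.

**Theorem 1.** Let Assumption 1 hold and let $p>1-1/\nu$. Put $\varepsilon=1-(1-p)\nu>0$.

(i) For every sequence of daily flows,
$$\sum_{i=1}^M\operatorname{Gap}(x^{(i)})\le\frac{\operatorname{Reg}_M+\operatorname{Err}_M}{\varepsilon}.$$
Hence, if the adaptive class has no regret and $\operatorname{Err}_M=o(M)$, the queues are within any given distance of $q^*$ on all but a vanishing fraction of days.

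(ii) Let the strategic class be self-aware. Let the adaptive class follow the myopic NTP on an interval $\mathcal H$ containing the equilibrium queuing periods. There is a constant $\Lambda$, depending only on the network, demands, penalties, and $\mathcal H$, such that for every $\gamma<2\varepsilon/\Lambda$, every $\alpha\in(0,1]$, and every initial flow,
$$\sum_{i=1}^\infty\max_b\|q_b^{(i)}-q_b^*\|_\infty^2<\infty.$$
In particular, queues and costs converge uniformly to their DUE values.

*Proof.* For (i), take $y=(1-p)y^*$ in the definition of regret. Demands are fixed, so $c$ may be replaced there by $u$. Then (3) gives

$$\sum_i\operatorname{Gap}(x^{(i)})\le\operatorname{Err}_M+\operatorname{Reg}_M+(1-p)\nu\sum_i\operatorname{Gap}(x^{(i)}).$$

Rearranging and applying Lemma 1(i) proves (i). Part (ii) is proved in Appendix C. ∎

**Remark 2.** The threshold is $\beta_l/(1+\beta_l)$ for homogeneous penalties and $(\beta_e+\beta_l)/(1+\beta_l)$ in general. With Small's values these are about 0.70 and 0.88. Neither depends on the capacities, the demands, or the numbers of routes and groups.

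### 3.3 Can a smaller share suffice?

In part (i), no smaller threshold is valid for all earliness penalties.

**Proposition 1.** Let $\beta_l>0$ and $p<\beta_l/(1+\beta_l)$. There is a single bottleneck with one group and some $\beta_e<1$ that admits a two-day cycle with $\operatorname{Err}_M=0$, $\operatorname{Reg}_M\to-\infty$, and a positive gap on both days.

*Proof.* Take unit capacity, no fixed cost, $\beta_e=1-h$ with $h>0$ small, and $N=1/\beta_e+1/\beta_l$. The equilibrium cost is 1.

On odd days put $m=1-(3+\beta_l)h$. Use Vickrey's equilibrium flow for demand $mN$ on $\{S\le m\}$, and flow rate 1 on $\{m<S\le1\}$. Then $u=(S-m)_+$, and the gap is $N(1-m)^2/2=O(h^2)$. The mass paying the minimum cost is $mN>pN$.

On even days start from the DUE, whose flow on $[-1,1/\beta_l]$ is $1/\omega_l$. Replace this part by $(1+\varphi')/\omega_l$, where

$$\varphi(t)=\big(\min\{h,\ t+1,\ 1/\beta_l-t\}\big)_+.$$

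The cost rises by $\varphi$, and the gap is $\int\varphi/\omega_l\le hN/\omega_l$. The early travelers, of mass $1/\beta_e>pN$, still pay the minimum cost.

On both days, place the strategic class at minimum-cost times. Wherever $\varphi<h$ we have $S-m\ge h$. Every fixed time therefore has excess cost at least $h$ per cycle. The adaptive class has total excess cost at most $hN/\omega_l+O(h^2)$ per cycle. For small $h$ this is less than $(1-p)Nh$, so its regret tends to $-\infty$. ∎

## 4 CH-NTP Dynamic

We now remove the self-aware class and study (1)–(2) as they stand. Consider one group, one bottleneck of unit capacity, and a penalty $S$ with rates $\beta_e,\beta_l$. Departures take place in finitely many slots $t_j$, spaced $\delta$ apart, which cover a fixed neighborhood of the closed equilibrium peak. If $x_j$ travelers use slot $j$, then

$$q_j=(q_{j-1}+x_j-\delta)_+,\qquad c_j=q_j+S(t_j+q_j),$$

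starting from an empty queue. Projections are Euclidean. Write

$$s=\hat\alpha\hat\gamma,\qquad \eta=\alpha\gamma/s.$$

Thus $\eta<1$ means that travelers over-predict the reactions of others.

### 4.1 Mixed prediction-based equilibria

Rest points of (1)–(2) are called mixed prediction-based equilibria. In route choice they need not be DUE. At a bottleneck, the order of the slots excludes this under a simple condition.

**Proposition 2.** If $K=2$ and $s\omega_l<1$, the total flow at every rest point is a DUE.

*Proof.* At a rest point, class $k$ uses only slots that minimize $c(\pi^k)$. For some number $m$,

$$h_j:=\pi^1_j-x_j=\max\{-\hat\alpha x_j,\ s(m-c_j(x))\}.$$

If $x$ is not a DUE, then $h\ne0$, while $\sum_jh_j=0$. Let $j$ be the first slot with $h_j>0$, and $j'$ the first with $h_{j'}<0$. Then $c_j(x)<m<c_{j'}(x)$ and $x_{j'}>0$.

No slot before $j$ gains flow, so $c_j(\pi^1)\le c_j(x)+\omega_lh_j<m$. No slot before $j'$ loses flow, so $c_{j'}(\pi^1)\ge c_{j'}(x)+\omega_lh_{j'}>m$. Both classes strictly prefer $j$ to the used slot $j'$, a contradiction. ∎

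### 4.2 Local stability

Call slot $j$ *queued* if $q_j>0$. A DUE is *regular* if:

- $q_{j-1}+x_j\ne\delta$ for all $j$, and no queued slot exits exactly on time;
- unused slots cost strictly more than used slots;
- at most one used slot is unqueued.

For a generic slot grid, these conditions exclude only finitely many values of $N$ (Appendix D). Let $n_e$ and $n_l$ count the queued slots that exit early and late. Put $n=n_e+n_l$, and assume $n_l\ge1$.

Fix a division of a regular DUE $x^*$ in which every class uses every used slot. We call it *locally stable* if it is Lyapunov stable and the total flow converges geometrically to $x^*$ from all nearby states. We call it *unstable* if it is not Lyapunov stable.

#### 4.2.1 Jacobian matrix

Let $\mathcal V$ be the space of zero-sum vectors on the used slots, and $Q$ the orthogonal projection onto $\mathcal V$. Let $D$ be the cost Jacobian at $x^*$, and put $J=-QD|_{\mathcal V}$.

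**Lemma 3.** For each eigenvalue $\rho$ of $J$, let

$$\lambda(\rho)=1+\eta\big[(1+s\rho)^K-1\big].$$

A regular DUE is locally stable if all $|\lambda(\rho)|<1$, and unstable if some $|\lambda(\rho)|>1$.

*Proof.* See Appendix D. The calculation extends that of Shen et al. (2024) to unused slots and asymmetric costs. ∎

The next lemma shows that every growing mode also rotates quickly.

**Lemma 4.** At a regular DUE, every eigenvalue $\rho$ of $J$ has the following properties.

(i) $0<|\rho|\le n\omega_l$ and $\operatorname{Re}\rho\ge-\omega_l/2$.

(ii) $\omega_l\operatorname{Re}(1/\rho)\le(2\kappa-1)^{1/n_l}-1$.

(iii) $|\operatorname{Im}\rho|\ge\frac65\operatorname{Re}\rho$ if $\kappa\le10$, and $|\operatorname{Im}\rho|\ge\frac23\operatorname{Re}\rho$ if $\kappa\le45$.

*Proof.* See Appendix E. ∎

#### 4.2.2 Stability around the DUE

**Proposition 3.** Fix $N,\beta_e,\beta_l$. For all sufficiently small $\delta$, a regular DUE is unstable if $K=1$, whatever the step size. It is also unstable for every $K$ if $\eta\ge1$.

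*Proof.* See Appendix F. ∎

The case $K=1$ is a version of the known myopic instability. Over-prediction removes it.

**Theorem 2.** Consider a regular DUE and any positive class shares. Suppose that $K=2$ and $\kappa\le10$, or that $K=3$ and $\kappa\le45$. The DUE is locally stable whenever

$$12\big[(2\kappa-1)^{1/n_l}-1\big]\le s\omega_l<1\qquad\text{and}\qquad\eta<\frac{2}{75K^2(1+s\omega_ln)^{2K-2}}.\tag{4}$$

For $K=2$, these parameters admit no rest point whose total flow is not a DUE.

*Proof.* Put $v=s\rho$, $X=\operatorname{Re}v$, and $\psi=(1+v)^K-1$. Then

$$\operatorname{Re}\psi=\begin{cases}2X+2X^2-|v|^2,&K=2,\\ 3X+6X^2+4X^3-3(1+X)|v|^2,&K=3.\end{cases}$$

We claim that $\operatorname{Re}\psi\le-|v|^2/75$. Lemma 4(i) gives $X\ge-1/2$, so both expressions are at most $-|v|^2$ when $X\le0$.

Let $X>0$. Lemma 4(ii) and (4) give $X\le|v|^2/12$. For $K=2$, Lemma 4(iii) gives $X^2\le\frac{25}{61}|v|^2$, and hence

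$$\operatorname{Re}\psi\le\Big(\frac16+\frac{50}{61}-1\Big)|v|^2=-\frac5{366}|v|^2.$$

For $K=3$ it gives $X^2\le\frac9{13}|v|^2$. Splitting $6X^2=\frac72X^2+\frac52X^2$ yields

$$\operatorname{Re}\psi\le\Big(\frac14+\frac{63}{26}-3\Big)|v|^2+\Big(\frac5{24}+\frac{36}{13}-3\Big)X|v|^2\le-0.3|v|^2.$$

This proves the claim. Since $|\psi|\le K|v|(1+s\omega_ln)^{K-1}$ and $v\ne0$, the bound on $\eta$ gives $|1+\eta\psi|^2<1$. Lemma 3 and Proposition 2 finish the proof. ∎

**Remark 3.** The range for $s$ is nonempty once $n_l\ge37$ for $K=2$, and once $n_l\ge57$ for $K=3$. The result survives refinement of the grid. Set $s=\bar s\delta$, and let $\ell$ be the length of the period in which late travelers depart. If $\bar s\omega_l\ell>12\ln(2\kappa-1)$, the first condition in (4) holds for all small $\delta$, and the bound on $\eta$ has a positive limit. That bound is very small and has not been optimized. The region of attraction may depend on $\delta$ and on the class shares.

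## 5 Conclusions and Future Research

The instability of the morning commute can be removed by changing what travelers predict, with no tolls and no change to the queuing model. Under Assumption 1, a large enough self-aware class gives global convergence in networks with one bottleneck per route. At a single homogeneous bottleneck with standard penalties, one step of suitably exaggerated prediction gives local stability when daily adjustment is slow.

Several questions remain open. First, we have not proved global convergence for the CH-NTP dynamic without a self-aware class. Second, Proposition 1 concerns arbitrary no-regret behavior with $\beta_e$ close to 1, and a smaller share may suffice for the NTP or for particular penalties. Third, our proofs do not cover different desired exit times at one bottleneck, or routes that cross several bottlenecks.

## Appendix A Proof of Lemma 1

We use two elementary facts about point queues. Since $q_b'=\sum_{r\in b}x_r/\mu_b-1$ wherever $q_b>0$, and $\mu_ba_b'\ge\sum_{r\in b}x_r$ almost everywhere,

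$$\sum_{r\in b}\int q_bx_r\,dt=\mu_b\int q_b\,dt,\qquad \sum_{r\in b}\int\varphi(a_b)\,x_r\,dt\le\mu_b\int\varphi(a)\,da\quad(\varphi\ge0).\tag{A.1}$$

**Step 1: a DUE.** For any vector $m$, define

$$P_b(a)=\max\Big\{0,\ \max_{r\in b}\big[m_w-\tau_r-S_r(a)\big]\Big\},\qquad \Psi(m)=\sum_b\mu_b\int P_b-\sum_wd_wm_w.$$

The function $T_b(a)=a-P_b(a)$ has slopes in $[\omega_e,1]$ for $a<0$ and in $[1,\omega_l]$ for $a>0$. Let $A_b$ be its inverse. Computing the area between its graph and the diagonal in two ways gives

$$\int(A_b(t)-t)\,dt=\int P_b(a)\,da.\tag{A.2}$$

The function $\Psi$ is convex and coercive. Let $m^*$ be a minimizer, with associated functions $P_b^*,T_b^*,A_b^*$. The condition $0\in\partial\Psi(m^*)$ supplies exit rates $f_r^*\ge0$ with three properties:

- $\sum_{r\in R_w}\int f_r^*=d_w$;
- $\sum_{r\in b}f_r^*$ equals $\mu_b$ where $P_b^*>0$, and vanishes almost everywhere else;
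- the inequality $\tau_r+S_r(a)+P_b^*(a)\ge m_w^*$, valid for all $a$, is an equality where $f_r^*(a)>0$.

The last property implies

$$S_r'(a)=-(P_b^*)'(a)\quad\text{for almost every }a\text{ with }f_r^*(a)>0.\tag{A.3}$$

The flow $x_r^*(t)=f_r^*(A_b^*(t))\,(A_b^*)'(t)$ has exit times $A_b^*$. By the last property it is a DUE.

**Step 2: a lower bound on the gap.** Now let $m$ be the minimum costs of an arbitrary $x\in\Omega_1$. The inequalities $c_r(t)\ge m_w$ and $q_b\ge0$ give $q_b(t)\ge P_b(a_b(t))$. Thus $e_b:=a_b-A_b\ge0$. Put

$$\Gamma=\Psi(m)-\Psi(m^*)\ge0,\qquad E=\sum_b\mu_b\int e_b,\qquad \tilde u_r(t)=q_b(t)-P_b^*(a_b(t))+m_w^*-m_w.$$

Since $\tau_r+S_r\ge m_w^*-P_b^*$, we have $\tilde u\le u$. Equations (A.1) and (A.2) then give

$$\operatorname{Gap}(x)\ge\langle\tilde u,x\rangle\ge\Gamma+E.\tag{A.4}$$

**Step 3: quadratic growth.** The properties of $f^*$ give $\Gamma=\sum_b\Gamma_b$, where $\Gamma_b=\int g_b$ and

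$$g_b(a)=\mu_bP_b(a)-\sum_{r\in b}f_r^*(a)\big[m_w-\tau_r-S_r(a)\big]\ge0.$$

For $a,v\le0$ we have $\mu_bP_b(v)\ge\sum_{r\in b}f_r^*(a)[m_w-\tau_r-S_r(v)]$. Each $S_r$ is linear on this half-line, so (A.3) yields, for almost every $a$,

$$g_b(a)/\mu_b\ge P_b(a)-P_b(v)+(P_b^*)'(a)(v-a).$$

Fix $a_0\le0$ and $h>0$. Integrate over $a<a_0$, first with $v=a-h$ and then with $v=\min\{a+h,a_0\}$. This gives

$$\frac{\Gamma_b}{\mu_b}\ge\int_{a_0-h}^{a_0}P_b-hP_b^*(a_0),\qquad \frac{\Gamma_b}{\mu_b}\ge\int_{a_0-h}^{a_0}P_b^*-hP_b(a_0).$$

Both $P_b$ and $P_b^*$ have slope at most $\beta_e$ here. Hence $\Gamma_b/\mu_b\ge h|P_b(a_0)-P_b^*(a_0)|-\beta_eh^2/2$, and optimizing over $h$ gives

$$\mu_b|P_b(a_0)-P_b^*(a_0)|^2\le2\beta_e\Gamma_b\qquad(a_0\le0).\tag{A.5}$$

The mirror argument gives the same bound with $\beta_l$ for $a_0\ge0$. Therefore

$$\Delta:=\max_b\|P_b-P_b^*\|_\infty\quad\text{satisfies}\quad\Delta^2\le2\omega_l\Gamma/\min_b\mu_b.\tag{A.6}$$

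**Step 4: part (i).** We have $\|A_b-A_b^*\|_\infty\le\Delta/\omega_e$. Also, $a_b$ is nondecreasing and $A_b'\le1/\omega_e$, so $\int e_b\ge\omega_e\|e_b\|_\infty^2/2$. Hence, for a constant $C_0$,

$$\max_b\|q_b-q_b^*\|_\infty^2\le C_0(\Gamma+E).\tag{A.7}$$

Together with (A.4), this proves (i).

**Step 5: part (ii).** We use a standard truncation argument (compare Bressan and Han 2013). Fix $\bar x>\max_b\mu_b/\omega_e$. The flows in $\Omega_p$ that are bounded by $\bar x$ and supported in a long interval form a weakly compact convex set. Weak convergence in this set implies uniform convergence of cumulative flows and of costs.

The Kakutani–Fan–Glicksberg theorem thus gives a flow that minimizes cost within the set, taking the costs it induces as fixed. So there are levels $m_w$ such that, within the interval, this flow equals $\bar x$ where $c_r<m_w$ and vanishes where $c_r>m_w$.

Queues are at most $N/\mu_b$, and the flow equals $\bar x$ on a set of measure at most $N/\bar x$. The levels are therefore bounded independently of the interval. Choose it so long that $c_r>m_w$ outside its interior. On any component of $\{c_r<m_w\}$, we would have $c_r'\ge\omega_e\bar x/\mu_b-1>0$. This is impossible because $c_r=m_w$ at its left endpoint. Thus the flow uses only minimum-cost choices. ∎

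## Appendix B Proof of Lemma 2

We keep the notation of Appendix A and prove

$$\langle u,y^*\rangle\le\nu(\Gamma+E).\tag{B.1}$$

The lemma then follows from (A.4). Put $G_r(a)=a+S_r(a)$ and $\bar u_r(t)=\tau_r+G_r(A_b(t))-t-m_w$. Since $G_r'\le\omega_l$,

$$u_r\le\bar u_r+\omega_le_b.\tag{B.2}$$

**Homogeneous penalties.** Take $y^*=f^*$, regarded as a departure pattern. The function $S_r+P_b$ is constant on the interval $\{P_b>0\}$. The map $A_b$ preserves this interval and is the identity outside it. Hence $\bar u_r=\tau_r+S_r+P_b-m_w$, and so

$$\langle\bar u,f^*\rangle\le\sum_b\int g_b=\Gamma.$$

Since $\sum_{r\in b}f_r^*\le\mu_b$, (B.2) gives $\langle u,f^*\rangle\le\Gamma+\omega_lE$.

**General penalties.** Take $y^*=x^*$. Since $\sum_{r\in b}x_r^*\le\mu_b/\omega_e$, the last term of (B.2) contributes at most $\kappa E$.

Where $x_r^*(t)>0$, we have $\bar u_r=m_w^*-m_w+G_r(A_b)-G_r(A_b^*)$. By (A.3), $G_r'(A_b^*)=1/(A_b^*)'$ at almost all such times. The only kink of $G_r$ is at 0, so

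$$G_r(A_b)-G_r(A_b^*)\le\frac{A_b-A_b^*}{(A_b^*)'}+(\omega_l-\omega_e)\,|A_b|\,\mathbf 1\{A_bA_b^*<0\}.$$

During the equilibrium queuing period, $\sum_{r\in b}x_r^*=\mu_b(A_b^*)'$. Outside it this sum vanishes, and $A_b(t)\ge t=A_b^*(t)$. Integrating and using (A.2), we obtain

$$\langle\bar u,x^*\rangle\le\Gamma+(\omega_l-\omega_e)\sum_b\mu_b\int_{\{A_bA_b^*<0\}}|A_b|\,(A_b^*)'\,dt.$$

The domain of the last integral is the interval between $-P_b(0)$ and $-P_b^*(0)$, and $A_b$ vanishes at one end of it. On this interval one of $A_b,A_b^*$ is negative, with slope at most $1/\omega_e$. The other is positive, with slope at most 1. The integral is therefore at most $|P_b(0)-P_b^*(0)|^2/(2\omega_e)$. By (A.5),

$$\langle\bar u,x^*\rangle\le\Gamma+(\kappa-1)\beta_e\Gamma\le\kappa\Gamma.$$

This proves (B.1). ∎

## Appendix C Proof of Theorem 1(ii)

We first bound $\tilde u$. Evaluating $m_w\le\tau_r+S_r(a)+P_b(a)$ at an equilibrium route and exit time of group $w$ gives $m_w\le m_w^*+\Delta$. Conversely,

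$$c_r(t)\ge\tau_r+S_r(a_b)+P_b(a_b)\ge m_w^*-\Delta.$$

Thus $|m_w-m_w^*|\le\Delta$. Moreover, $q_b-P_b^*(a_b)=T_b^*(a_b)-T_b(A_b)$, so $|\tilde u_r|\le2\Delta+\omega_le_b$. By (A.6) and $e_b\le N/\mu_b$, there is a constant $\Lambda$ with

$$\|\tilde u\|^2\le\Lambda(\Gamma+E)\quad\text{for all }x\in\Omega_1.$$

Here and below, norms are $L^2$ norms over $\mathcal H$.

Let $z$ be today's adaptive flow. Put $v=\Pi_{1-p}[z-\gamma c]=\Pi_{1-p}[z-\gamma u]$ and $y=(1-p)y^*$. The projection inequality gives

$$\|v-y\|^2\le\|z-y\|^2-\|v-z\|^2-2\gamma\langle u,v-y\rangle.$$

Since $v\ge0$ and $u\ge\tilde u$,

$$\langle u,v\rangle\ge\langle\tilde u,z\rangle-\|\tilde u\|\,\|v-z\|.$$

The self-aware class travels where $\tilde u\le u=0$, so $\langle\tilde u,z\rangle\ge\langle\tilde u,x\rangle\ge\Gamma+E$. By (B.1), $\langle u,y\rangle\le(1-\varepsilon)(\Gamma+E)$. Completing the square, and using convexity for $z_+=(1-\alpha)z+\alpha v$, we obtain

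$$\|z_+-y\|^2\le\|z-y\|^2-\alpha\gamma(2\varepsilon-\gamma\Lambda)(\Gamma+E).$$

Hence $\Gamma+E$ is summable over days, and (A.7) completes the proof. ∎

## Appendix D The slot equilibrium and proof of Lemma 3

**The equilibrium.** Let $C$ be the cost at a DUE. Every slot with $S(t_j)<C$ must be queued. An unused slot cannot have $q_{j-1}\ge\delta$, for it would exit at the same time as the preceding used slot and cost less. So queued slots are used, and they are exactly the consecutive slots with $S(t_j)<C$. Such a slot exits late precisely when $t_j>-C$.

The queued slots discharge $n\delta\le N$ travelers. For small $\delta$ they therefore lie strictly inside the grid, and $N=n\delta+O(\delta)$. Thus $C$ tends to Vickrey's equilibrium cost as $\delta\to0$, and both $n_e\delta$ and $n_l\delta$ have positive limits.

Suppose that all the numbers $S(t_j)$ and $-t_j$ are distinct. Then $C$ determines every flow except that of a slot with $S(t_j)=C$. Regularity fails only if $C=-t_j$ for some $j$, or if that slot's flow is at an end of its range $[0,\delta-q_{j-1}]$. Each of these finitely many cases fixes $N$.

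**Proof of Lemma 3.** By regularity, $c$ is affine near $x^*$, and every projection in (1)–(2) is locally affine with linear part $Q$. Put $\xi=x-x^*$ and $\zeta^k=\pi^k-x^*$. Then $\zeta^0=\xi$, and

$$\zeta^k=\xi-\hat\alpha(I-Q)\xi-s\sum_{h<k}QD\zeta^h\quad(k\ge1),\qquad \xi_+=\xi-\alpha(I-Q)\xi-\alpha\gamma\sum_{k<K}QD\zeta^k.$$

For $\xi\in\mathcal V$, induction gives $\zeta^k=(I+sJ)^k\xi$, and hence $\xi_+=\lambda(J)\xi$. Modulo $\mathcal V$, the map is multiplication by $1-\alpha$.

If all $|\lambda(\rho)|<1$, this linear system decays geometrically. The class deviations satisfy $\xi^k_+=\xi^k-\alpha(I-Q)\xi^k-\alpha\gamma QD\zeta^k$, which is a nonexpansive map plus a summable term. They stay within a constant multiple of the initial deviation, so the affine description remains valid.

If some $|\lambda(\rho)|>1$, arbitrarily small perturbations in $\mathcal V$ grow until they leave a fixed neighborhood. ∎

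## Appendix E Proof of Lemma 4

Number the queued slots $1,\dots,n$. Let $\omega_j$ equal $\omega_e$ for early slots and $\omega_l$ for late slots. Let $g\in\{0,1\}$ count the used unqueued slots. For an eigenvector $\xi$, put $\sigma_j=\xi_1+\dots+\xi_j$. For some scalar $m$,

$$\rho\xi_j=m-\omega_j\sigma_j\qquad(1\le j\le n).\tag{E.1}$$

If $g=1$, the remaining component is $-\sigma_n$, and $-\rho\sigma_n=m$. If $g=0$, then $\sigma_n=0$.

**Part (i).** If $\rho=0$, either case forces $m=0$ and then $\xi=0$. So $\rho\ne0$. Clearly $|\rho|\le\|D\|\le n\omega_l$. Since $\omega_j$ is nondecreasing, summation by parts gives

$$-2\operatorname{Re}\rho\,\|\xi\|^2=\sum_{j=1}^n\omega_j\big(|\sigma_j|^2-|\sigma_{j-1}|^2+|\xi_j|^2\big)\le\omega_l\Big(|\sigma_n|^2+\sum_{j=1}^n|\xi_j|^2\Big)=\omega_l\|\xi\|^2.$$

**The characteristic equation.** For the other parts we may assume that $z=1/\rho$ has positive real part. Equation (E.1) becomes

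$$\sigma_j-\frac m{\omega_j}=\frac{\sigma_{j-1}-m/\omega_j}{1+z\omega_j}.$$

In particular, $m\ne0$. Put $Z_l=(1+z\omega_l)^{-n_l}$ and $Z=Z_l(1+z\omega_e)^{-n_e}$. Solving the recursion and imposing $\sigma_n+gzm=0$ gives

$$F(z):=1+g\omega_lz+(\kappa-1)Z_l-\kappa Z=0.\tag{E.2}$$

Conversely, each zero of $F$ with $\operatorname{Re}z>0$ yields an eigenvalue $1/z$.

**Part (ii).** By (E.2),

$$1\le|1+g\omega_lz|\le(2\kappa-1)|Z_l|\le(2\kappa-1)(1+\omega_l\operatorname{Re}z)^{-n_l}.$$

**Part (iii).** By conjugation it suffices to exclude $0\le\arg z\le\phi$, where $\tan\phi$ is $6/5$ or $2/3$. In the identity

$$\log(1+z\omega)=\int_0^\omega\frac{dv}{v+1/z},$$

the integrand has argument in $[0,\phi]$. So each of $Z_l$ and $Z$ has the form $e^{-\chi-\mathrm i\theta}$ with $\theta\ge0$ and $\chi\ge\theta\cot\phi$. Both $\chi$ and $\theta$ are at least as large for $Z$ as for $Z_l$.

If the angle $\theta$ of $Z$ is at most $\pi/2$, then $\operatorname{Re}Z\le\operatorname{Re}Z_l$ and $\operatorname{Re}Z<1$. Hence $\operatorname{Re}F>0$.

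Otherwise, note that the extrema of $e^{-\theta\cot\phi}\cos\theta$ on $\theta>0$ occur at $\pi/2+\phi+k\pi$ for $k=0,1,\dots$. Thus $\operatorname{Re}Z_l\ge-\epsilon_1$ and $\operatorname{Re}Z\le\epsilon_2$, where

$$\epsilon_1=e^{-(\pi/2+\phi)\cot\phi}\sin\phi,\qquad \epsilon_2=\epsilon_1e^{-\pi\cot\phi}.$$

It follows that $\operatorname{Re}F\ge1-(\kappa-1)\epsilon_1-\kappa\epsilon_2$.

- For $\tan\phi=6/5$, we have $\epsilon_1<0.101$ and $\epsilon_2<0.008$, so the bound is positive when $\kappa\le10$.
- For $\tan\phi=2/3$, we have $\epsilon_1<0.022$ and $\epsilon_2<0.0002$, so the bound is positive when $\kappa\le45$.

Each case contradicts (E.2). ∎

## Appendix F Proof of Proposition 3

Let $V_e,V_l>0$ be the limits of $\omega_en_e\delta$ and $\omega_ln_l\delta$, and put $V=V_e+V_l$. As $\delta\to0$, $F(\delta\zeta)$ converges locally uniformly to

$$f(\zeta)=1+(\kappa-1)e^{-\zeta V_l}-\kappa e^{-\zeta V}.$$

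Its zeros satisfy $e^{\zeta V}+(\kappa-1)e^{\zeta V_e}=\kappa$. For $\operatorname{Re}\zeta\le0$, the triangle inequality forces $e^{\zeta V}=e^{\zeta V_e}=1$.

If $V_e/V$ is irrational, the only such zero is $\zeta=0$. Yet $f$ has infinitely many zeros by Hadamard's factorization theorem.

If $V_e/V=k/k'$ in lowest terms, put $y=e^{\zeta V/k'}$. The polynomial $y^{k'}+(\kappa-1)y^k-\kappa$ has degree at least two, and its only root in the closed unit disk is the simple root 1.

In both cases $f$ has a zero with positive real part. By Hurwitz's theorem, $J$ has an eigenvalue $\rho$ with $\operatorname{Re}\rho>0$ for all small $\delta$. For $K=1$, this gives $|\lambda(\rho)|=|1+\alpha\gamma\rho|>1$. For $\eta\ge1$,

$$|\lambda(\rho)|\ge\eta|1+s\rho|^K-(\eta-1)>1.$$

Lemma 3 now gives instability. ∎
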